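\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[boxed]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\title{Below square-root regret in stochastic sampling Bayesian optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many experiments control only the distribution from which a candidate design is drawn. Stochastic sampling Bayesian optimization (SSBO) models this constraint, and its known regret bounds after $T$ rounds have order $\sqrt{T\beta_T\gamma_T}$, where $\beta_T$ is the confidence parameter and $\gamma_T$ is the information gain. Here we show that the factor $\sqrt T$ can be removed without changing the algorithm. On a finite domain with a nonsingular Gaussian prior, the expected regret is $O(\log^3T)$ for every family of sampling distributions. On a continuous domain, the regret is $O(\beta_T\gamma_T)$ with high probability for regular families, which include all positive analytic families. When the distributions also overlap, we determine the optimal expected regret: it is $\Theta(\log T)$ for the squared exponential kernel and every Mat\'ern kernel. Finally, we construct irregular families on which no algorithm improves the earlier exponents.
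\end{abstract}

\section{Introduction}

Scientists and engineers often search for good designs with tools that cannot produce a requested design exactly. In mutagenesis, for example, the experimenter picks a parent sequence and a mutation rate, and learns only afterwards which variant was made. Tonner, Samarov and Kusne \cite{tonner} formalized this problem as \emph{stochastic sampling} Bayesian optimization (SSBO). Their algorithm, SS-GPUCB, selects the sampling distribution under which an upper confidence bound has the largest mean. Their main theorem bounds its cumulative regret by $O(\sqrt{T\beta_T\gamma_T\pi^*V})$, where $\pi^*$ bounds the sampling densities and $V$ is the size of the domain.

This bound treats random sampling as a cost. Work on related models avoids the factor $\pi^*V$ but keeps the factor $\sqrt T$, which is unavoidable when exact points are queried on a smooth objective. Random sampling also has a benefit that these analyses do not use. A nearly optimal distribution still produces varied inputs, and those inputs show how to improve it.

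In this paper we turn that benefit into regret bounds. We first remove the factor $\sqrt T$ for SS-GPUCB, in both the discrete and the continuous case. We then find the optimal order of the regret for overlapping distributions, and show that the continuous results need a condition on the sampling family. The objective is only assumed to be drawn from the prior. No gap, margin or curvature condition is imposed on it.

\section{Background}

\paragraph{Gaussian processes} The domain $D$ is either a finite set with counting measure or, after rescaling, the cube $[0,1]^d$ with Lebesgue measure. Its total measure is $V$. The objective $f$ is a centered Gaussian process (GP) with continuous paths and a continuous kernel $k\ne0$ satisfying $k(x,x)\le1$. We write $K$ for the kernel matrix or integral operator, and $\cH$ for the reproducing kernel Hilbert space. We call $k$ \emph{strict} if $\iint k(x,x')g(x)g(x')\,dx\,dx'>0$ for every nonzero $g\in L^1(D)$. Squared exponential (SE) and Mat\'ern kernels are strict because their spectral densities are positive.

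Observations are $y_t=f(x_t)+\epsilon_t$, with independent $N(0,\sigma^2)$ noise and $\sigma>0$. The posterior mean and standard deviation after $t$ observations are $\mu_t$ and $\sigma_t$. The maximal information gain is
\[
\gamma_T=\sup_{x_1,\dots,x_T\in D}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j\le T}\big).
\]
It is $O(\log T)$ on a finite domain, $O(\log^{d+1}T)$ for the SE kernel, and $\tilde O(T^{d/(2\nu+d)})$ for the Mat\'ern kernel of smoothness $\nu>1/2$ \cite{srinivas,vakili}. Here $\tilde O$ hides logarithmic factors.

\paragraph{Bayesian optimization} With exact queries, GP-UCB has regret $O(\sqrt{T\beta_T\gamma_T})$ \cite{srinivas}. Iwazaki \cite{iwazaki} improved this to $\tilde O(\sqrt T)$ for sufficiently smooth Mat\'ern kernels. Zheng \cite{zheng} obtained expected regret $O(\sqrt T\log\log T)$ for the SE kernel with a randomized variant. Every algorithm has expected regret $\Omega(\sqrt T)$ for the SE kernel \cite{scarlett,zheng}.

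\paragraph{Optimization with random inputs} Kirschner and Krause \cite{kirschner} analyze upper confidence bounds averaged over a context distribution, and their bound has no density factor. Related models allow uncertain inputs \cite{oliveira} or partially specified queries \cite{hayashi,tay}. The general guarantees in these papers all grow at least as fast as $\sqrt T$. Choosing a distribution and observing its outcome is also called mediator feedback, for which $\tilde O(\sqrt T)$ regret is known on compact parameter sets \cite{papini}.

\paragraph{Fast rates} Logarithmic or constant gap-dependent regret is known for finitely many distributions, including for a greedy rule under overlap \cite{metelli}. For parametric policies, fast rates are known under an assumed error bound around the optimum \cite{zenati}. For finitely many arms, integrating the gaps against a prior gives Bayesian regret of order $\log^2T$ \cite{lai,atsidakou}. Our families may be infinite and have no gap, so we derive the required growth from the prior. That step is closest to the work of Block et al.\ \cite{block} and Ota \cite{ota} on near-maximizers of Gaussian processes.

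\section{Optimization via stochastic samples}

The learner has a family of densities $\pi_\theta=\pi(\cdot\mid\theta)$ on $D$, all bounded by $\pi^*$. We put $M=\pi^*V$. So that maximizers exist, we assume that $\Theta$ is a compact metric space and that $\theta\mapsto\pi_\theta$ is continuous in $L^1$. Ties are broken measurably. In round $t$ the learner chooses $\theta_t$, and then observes $x_t\sim\pi_{\theta_t}$ and $y_t$. For a function $g$, write
\[
F_g(\theta)=\int g\,\pi_\theta\,dx,\qquad h(g)=\max_{\theta\in\Theta}F_g(\theta).
\]
Let $\theta^*$ maximize $F_f$. As in the theorems of \cite{tonner}, regret is measured against the best available distribution:
\[
r(\theta)=h(f)-F_f(\theta),\qquad R_T=\sum_{t=1}^Tr(\theta_t).
\]
Unless we condition on $f$, probabilities and expectations include the prior.

\begin{algorithm}[ht]
\For{$t=1,2,\dots$}{
Form $\alpha_t=\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$\;
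Select $\theta_t\in\argmax_\theta F_{\alpha_t}(\theta)$\;
Observe $x_t\sim\pi_{\theta_t}$ and $y_t$, and update the posterior\;
}
\caption{SS-GPUCB \cite{tonner}}
\end{algorithm}

We allow any deterministic, nonnegative, nondecreasing schedule with
\[
z:=M\sum_{t\ge1}e^{-\beta_t/2}<\infty.
\]
This includes the schedules in the confidence lemmas of \cite{tonner}. The choice $\beta_t=2\log(Mt^2/\delta)$ gives $z\le2\delta$. Stated rates assume $\beta_T=O(\log T)$.

\subsection{Bounding expected regret}

Suppose first that $D$ is finite and $K$ is nonsingular. For every sampling family, SS-GPUCB satisfies
\begin{equation}
\E R_T=O(\beta_T\log^2T)=O(\log^3T),
\end{equation}
with a constant that does not depend on the family (Theorem~\ref{thm:discrete}). The family may be infinite, and its members may have different supports.

On a general domain we compare two distances between sampling distributions:
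\[
\rho(\theta,\theta')^2=\E\big(F_f(\theta)-F_f(\theta')\big)^2,\qquad
\chi(\theta,\theta')^2=\min\Big\{1,\,4\int\big(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta'}}\big)^2dx\Big\}.
\]
The first is the maximum mean discrepancy, and the second is a truncated Hellinger distance. For $L\ge0$, define
\[
\eta(L)=\max_{\theta,\theta'}\big[\chi(\theta,\theta')-L\rho(\theta,\theta')\big]\in[0,1],\qquad w=\E h(f).
\]
We have $w\le\sqrt{2\log M}$ (Lemma~\ref{lem:width}). For fixed $\delta$, with probability at least $1-\delta$ and for all $T$ and $L$,
\begin{equation}\label{eq:main}
R_T=O\Big(1+wL^2\beta_T\gamma_T+\eta(L)\sqrt{T\beta_T\gamma_T}\Big).
\end{equation}
Theorem~\ref{thm:continuous} gives explicit constants and a bound in expectation. It has three consequences.
\begin{itemize}
\item Taking $L=0$ recovers the best earlier order $\sqrt{T\beta_T\gamma_T}$.
\item If $k$ is strict and $\beta_T\gamma_T=o(T)$, then $\E R_T=o(\sqrt{T\beta_T\gamma_T})$ for every family.
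\item Call the family \emph{regular} if $\chi\le L\rho$ for some finite $L$. In that case $R_T=O(\beta_T\gamma_T)$ with high probability, and $\E R_T=O(\beta_T\gamma_T\log T)$.
\end{itemize}
Regularity is a property of the known family and kernel, and does not involve the realized objective. The algorithm does not need to know $L$.

The proof has two parts. Probability mass shared by $\pi_{\theta_t}$ and $\pi_{\theta^*}$ causes no regret, so the usual confidence width can be multiplied by $\chi(\theta_t,\theta^*)$. The prior, in turn, forces $r(\theta)$ to grow at least quadratically in $\rho(\theta,\theta^*)$. For a regular family, these facts bound the regret of a round by a posterior variance in place of a standard deviation.

\subsection{Optimizing over overlapping distributions}

A family has \emph{overlap} $c>0$ if $\pi_\theta\ge c/V$ for all $\theta$. For such families we study the \emph{maximum mean} rule $\theta_t\in\argmax_\theta F_{\mu_{t-1}}(\theta)$, which appears as a baseline in \cite{tonner}. Suppose that $D$ is finite, with any kernel, or that the family is regular and the kernel is H\"older continuous. If $\rho$ is not identically zero, then
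\begin{equation}
\inf_{\text{algorithms}}\E R_T=\Theta(\log T),
\end{equation}
and the maximum mean rule attains this order (Theorem~\ref{thm:optimal}). The information gain no longer appears.

Overlap alone is not enough on a continuous domain. For each SE or Mat\'ern kernel there is a fixed family, with densities between $1/2$ and $3/2$, on which every algorithm incurs the polynomial exponent of the earlier bound (Theorem~\ref{thm:hard}). Thus the hypotheses of the continuous theorem in \cite{tonner} do not by themselves permit a smaller exponent.

\section{Examples}

\paragraph{Sampling distributions} For a strict kernel, every positive family that depends analytically on a compact, finite-dimensional parameter is regular (Proposition~\ref{prop:regular}). The parameter need not be identifiable. Examples are Gaussians truncated to $D$, with bounded means and with variances in a compact subset of $(0,\infty)$, and mixtures of a fixed number of them. These families also have overlap. The same proposition covers smooth, compactly supported location families, which need not have overlap.

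\paragraph{Kernels} Table~\ref{tab:rates} lists the resulting rates. The Gaussian families above have optimal regret $\Theta(\log T)$ for every Mat\'ern smoothness $\nu>0$ and in every dimension.

\begin{table}[ht]
\centering\small
\caption{Expected regret. The last column also assumes overlap and $\rho\not\equiv0$.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Setting & Earlier order & SS-GPUCB, this paper & Optimal order\\
\midrule
Finite $D$, nonsingular $K$ & $\sqrt T\log T$ & $O(\log^3T)$ & $\Theta(\log T)$\\
SE, regular family & $\sqrt{T\log^{d+2}T}$ & $O(\log^{d+3}T)$ & $\Theta(\log T)$\\
Mat\'ern $\nu>1/2$, regular family & $\tilde O(T^{(\nu+d)/(2\nu+d)})$ & $\tilde O(T^{d/(2\nu+d)})$ & $\Theta(\log T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sequence design} Mutagenesis with rates in a compact subset of $(0,1)$ is a family with overlap on a finite domain. Theorem~\ref{thm:optimal} therefore applies, even with the linear kernel used in \cite{tonner}. Its constant contains $1/c$, which is very large for narrow distributions. The theorem is thus consistent with the weaker performance of the maximum mean rule in the short experiments reported there. The bounds for SS-GPUCB do not use overlap.

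\section{Conclusion}

The regret of SS-GPUCB contains no factor $\sqrt T$ for nonsingular priors on finite domains, or for regular families on continuous domains. With overlap, the optimal expected regret is logarithmic. We do not claim that the powers of $\log T$ in our bounds for SS-GPUCB are sharp. The batch algorithm of \cite{tonner} remains to be analyzed.

\appendix
\section{Appendix}

\subsection{Precursors}

Let $\cF_t$ be the history after round $t$, and put $r_t=r(\theta_t)$ and $q_t=\pi_{\theta_t}-\pi_{\theta^*}$. The inputs depend on $f$ only through past observations, so the usual GP posterior formulas hold given $\cF_t$. Given $f$ and $\cF_{t-1}$, the point $x_t$ has density $\pi_{\theta_t}$. We write $c_0=(2\pi)^{-1/2}<0.4$, which is $\E\xi_+$ for a standard normal $\xi$.

\begin{lemma}\label{lem:width}
We have $c_0\max\rho\le w\le\sqrt{2\log M}$.
\end{lemma}
\begin{proof}
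For the lower bound, $w\ge\E\max\{F_f(\theta),F_f(\theta')\}=c_0\rho(\theta,\theta')$. For $a>0$, Jensen's inequality gives $e^{ah(f)}\le\pi^*\int e^{af}dx$. Hence $e^{aw}\le Me^{a^2/2}$, and we optimize over $a$.
\end{proof}

The next lemma discards the mass that the selected distribution shares with the optimal one.

\begin{lemma}\label{lem:step}
For SS-GPUCB there are random variables $\zeta_t\ge0$ such that $Z=\sum_t\zeta_t$ has $\E Z\le0.8z$ and
\[
r_t\le2\beta_t^{1/2}\int(q_t)_+\,\sigma_{t-1}\,dx+\zeta_t.
\]
\end{lemma}
\begin{proof}
Put $v_t=(|f-\mu_{t-1}|-\beta_t^{1/2}\sigma_{t-1})_+$ and $\zeta_t=\pi^*\int v_t\,dx$. Then
\[
-v_t\le\alpha_t-f\le2\beta_t^{1/2}\sigma_{t-1}+v_t.
\]
The selection rule gives $\int q_t\alpha_t\,dx\ge0$, so $r_t\le\int q_t(\alpha_t-f)\,dx$. Apply the upper inequality where $q_t>0$ and the lower one where $q_t<0$. Since $|q_t|\le\pi^*$, this proves the bound on $r_t$. Finally, $\E(|\xi|-b)_+\le2c_0e^{-b^2/2}$ for $b\ge0$, and $\sigma_{t-1}\le1$. Thus $\E\zeta_t\le2c_0Me^{-\beta_t/2}$.
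\end{proof}

We also need quadratic growth around the maximizer. Bounds on the diameter of near-maximizer sets express the same phenomenon \cite{block,ota}, and we claim no priority for it. We prove the form we need, which holds at all scales at once. The proof uses Hopf's maximal inequality \cite{krengel}: if a Markov operator $P$ preserves a probability measure and $\phi\ge0$ is integrable, then
\[
\Pr\Big(\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}P^j\phi>u\Big)\le\frac{\E\phi}{u}\qquad(u>0).
\]

\begin{lemma}\label{lem:growth}
There is a random variable $\kappa=\kappa(f)\ge0$ with $\Pr(\kappa>u)\le2\pi w/u$ for all $u>0$ such that, almost surely,
\[
\rho(\theta,\theta^*)^2\le\kappa\,r(\theta)\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}
\begin{proof}
Let $f'$ be an independent copy of $f$, and let $\E'$ average over $f'$. The Ornstein--Uhlenbeck operators
\[
P_s\phi(g)=\E'\phi\big(e^{-s}g+\sqrt{1-e^{-2s}}\,f'\big)
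\]
form a Markov semigroup that preserves the law of $f$. Put $\phi_s=P_sh-e^{-s}h$ and $\tau=\sqrt{e^{2s}-1}$. Since $h$ is positively homogeneous and $f'$ is centered,
\[
e^s\phi_s(f)=\E'\big[h(f+\tau f')-h(f)-\tau F_{f'}(\theta^*)\big].
\]
The bracket is nonnegative, so $\phi_s\ge0$. For any $\theta$, the bracket is also at least $\tau(F_{f'}(\theta)-F_{f'}(\theta^*))-r(\theta)$. Given $f$, this has the law of $\tau\rho(\theta,\theta^*)\xi-r(\theta)$. Using this second bound on $\{\xi>0\}$ and the first elsewhere gives
\begin{equation}\label{eq:phi}
e^s\phi_s(f)\ge c_0\tau\rho(\theta,\theta^*)-r(\theta)/2.
\end{equation}

Next, $\E\phi_s(f)=(1-e^{-s})w\le sw$. Telescoping gives
\[
\phi_{ns}=\sum_{j=0}^{n-1}e^{-(n-1-j)s}P_s^j\phi_s\le\sum_{j=0}^{n-1}P_s^j\phi_s.
\]
Hopf's inequality therefore yields $\Pr(\sup_n\phi_{ns}(f)/(ns)>u)\le w/u$. Take $s=2^{-m}$ and let $m\to\infty$. The suprema increase to the supremum $\Phi$ of $\phi_s(f)/s$ over all dyadic $s>0$, so $\Pr(\Phi>u)\le w/u$.

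Since $se^s\le e^s\sinh s=\tau^2/2$, inequality \eqref{eq:phi} implies
\[
\Phi\tau^2-2c_0\rho(\theta,\theta^*)\tau+r(\theta)\ge0.
\]
This holds for a dense set of $\tau>0$, and hence for all $\tau>0$. It follows that $c_0^2\rho(\theta,\theta^*)^2\le\Phi\,r(\theta)$. Take $\kappa=2\pi\Phi$.
\end{proof}

\subsection{Discrete distribution}

\begin{theorem}\label{thm:discrete}
Let $D$ have $n$ points, let $K$ be nonsingular, and put $S=\sum_{x\in D}\sqrt{(K^{-1})_{xx}}$. For every sampling family and every $T$, SS-GPUCB satisfies
\[
\E R_T\le7nS\,\beta_T\log(1+T)\big(2+\sigma^2\log(1+T/\sigma^2)\big)+2z.
\]
By Markov's inequality, $R_T$ is at most $1/\delta$ times this bound with probability at least $1-\delta$.
\end{theorem}

The proof rests on one observation. The optimal probability of a point $x$ increases with $f(x)$, so its regularized logarithm has small total variation.

\begin{lemma}\label{lem:monotone}
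Fix $x\in D$ and $T$. There is a nonnegative, nondecreasing function $G_x$ on $[0,\infty)$, determined by $f$, such that almost surely, for all $u\ge0$ and all $\theta$,
\[
u\big(\pi_\theta(x)-\pi_{\theta^*}(x)\big)_+-r(\theta)\le\big(\pi_\theta(x)+1/T\big)G_x(u).
\]
Moreover, $\E G_x(u)\le c_0\sqrt{(K^{-1})_{xx}}\;u^2\log(1+T)$.
\end{lemma}
\begin{proof}
Condition on the values of $f$ away from $x$. Then $y=f(x)$ is Gaussian with variance $1/(K^{-1})_{xx}$. Let $\varphi(y)$ be $h(f)$ viewed as a function of $y$. It is convex, and its right derivative $p$ is nondecreasing with values in $[0,1]$. For every $\theta$ and every real $u$,
\begin{equation}\label{eq:subgrad}
\varphi(y+u)\ge\varphi(y)-r(\theta)+u\pi_\theta(x).
\end{equation}
Almost surely $\varphi$ is differentiable at $y$, and then \eqref{eq:subgrad} at $\theta^*$ gives $\pi_{\theta^*}(x)=p(y)$. Define
\[
\ell=\log(p+1/T),\qquad G_x(u)=u\big(\ell(y+u)-\ell(y)\big).
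\]

Put $q=\pi_\theta(x)-p(y)$, $\Delta=p(y+u)-p(y)$ and $b=p(y)+1/T$. The first claim is trivial if $q\le0$, so let $q>0$. Convexity gives $\varphi(y+u)-\varphi(y)\le up(y+u)$. With \eqref{eq:subgrad}, this shows $uq-r(\theta)\le u\Delta$. Also $uq-r(\theta)\le uq$. Hence
\[
\frac{uq-r(\theta)}{b+q}\le u\,\frac{\min(q,\Delta)}{b+q}\le u\,\frac{\Delta}{b+\Delta}\le u\log\frac{b+\Delta}{b}=G_x(u).
\]

For the second claim, $\ell$ is nondecreasing with total variation at most $\log(1+T)$. By Fubini's theorem, $\int_{\mathbb R}(\ell(y+u)-\ell(y))\,dy\le u\log(1+T)$. The conditional density of $y$ is at most $c_0\sqrt{(K^{-1})_{xx}}$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Let $N_t(x)$ count the samples at $x$ in the first $t$ rounds. Conditioning on these samples alone shows that $\sigma_t^2(x)\le\sigma^2/(\sigma^2+N_t(x))$. Put $e_m=2\sqrt{\beta_T\sigma^2/(\sigma^2+m)}$. For $t\le T$, Lemma~\ref{lem:step} gives
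\[
r_t\le\sum_xe_{N_{t-1}(x)}\,q_t(x)_++\zeta_t.
\]
We double this inequality and subtract $r_t$, a device used for semi-bandits in \cite{wangchen}. Lemma~\ref{lem:monotone} then yields
\begin{align*}
r_t&\le\frac1n\sum_x\big[2ne_{N_{t-1}(x)}\,q_t(x)_+-r_t\big]+2\zeta_t\\
&\le\frac1n\sum_x\big(\pi_{\theta_t}(x)+1/T\big)\,G_x\big(2ne_{N_{t-1}(x)}\big)+2\zeta_t.
\end{align*}
In expectation given $f$, we may replace $\pi_{\theta_t}(x)$ by $\mathbf 1\{x_t=x\}$. Each value of $N_{t-1}(x)$ occurs at most once among the rounds with $x_t=x$. The terms with $1/T$ sum to at most $G_x(2ne_0)$. Therefore
\begin{align*}
\E R_T&\le\frac1n\sum_x\E\Big[G_x(2ne_0)+\sum_{m=0}^{T-1}G_x(2ne_m)\Big]+2z\\
&\le4c_0nS\log(1+T)\Big(e_0^2+\sum_{m=0}^{T-1}e_m^2\Big)+2z.
\end{align*}
The last parenthesis is at most $4\beta_T(2+\sigma^2\log(1+T/\sigma^2))$, and $16c_0<7$.
\end{proof}

\subsection{Continuous distribution}

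The results of this subsection also hold for finite $D$. Put
\[
C_1=\frac8{\log(1+\sigma^{-2})},\qquad A_T=C_1\beta_T\gamma_T,\qquad B_T=2A_T+8\beta_T\log(3/\delta).
\]

\begin{theorem}\label{thm:continuous}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, SS-GPUCB satisfies, for all $T\ge1$ and $L\ge0$,
\[
R_T\le\frac{19wL^2}{\delta}\,B_T+2\eta(L)\sqrt{TB_T}+\frac{5z}{\delta}.
\]
Moreover, with $a_T=7wL^2A_T$,
\[
\E R_T\le2a_T\log\Big(1+\frac{\sqrt{TA_T}}{a_T}\Big)+2\eta(L)\sqrt{TA_T}+2z,
\]
where the first term is zero if $a_T=0$. If $k$ is strict and $A_T=o(T)$, then $\E R_T=o(\sqrt{TA_T})$.
\end{theorem}

We first control the variances. The argument in \cite{tonner} bounds $\sum_t\sigma_{t-1}^2(x)$ at a fixed $x$ by the information gain. That step can fail when $x$ is rarely sampled, so we work along the sampled points. Define
\[
s_t^2=\int\sigma_{t-1}^2\,\pi_{\theta_t}\,dx,\qquad u_t=2\beta_t^{1/2}s_t,\qquad U_T=\sum_{t=1}^Tu_t^2.
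\]

\begin{lemma}\label{lem:variance}
We have $\E[U_T\mid f]\le A_T$. With probability at least $1-\delta/3$, $U_T\le B_T$ for all $T$.
\end{lemma}
\begin{proof}
Let $X_t=\sigma_{t-1}^2(x_t)\in[0,1]$. Every input sequence satisfies $\sum_{t\le T}X_t\le C_1\gamma_T/4$ \cite[Lemmas 5.3 and 5.4]{srinivas}. Since $\E[X_t\mid f,\cF_{t-1}]=s_t^2$, the first claim follows. By convexity,
\[
\E[e^{-X_t}\mid\cF_{t-1}]\le1-(1-e^{-1})s_t^2\le e^{-s_t^2/2}.
\]
Thus $\exp\sum_{t\le T}(s_t^2/2-X_t)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/3$ we have $\sum_{t\le T}s_t^2\le2\sum_{t\le T}X_t+2\log(3/\delta)$ for all $T$. Multiply by $4\beta_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Pointwise,
\[
(q_t)_+\le\pi_{\theta_t}\qquad\text{and}\qquad(q_t)_+\le2\sqrt{\pi_{\theta_t}}\,\big|\sqrt{\pi_{\theta_t}}-\sqrt{\pi_{\theta^*}}\big|.
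\]
Lemma~\ref{lem:step} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:local}
r_t\le u_t\,\chi(\theta_t,\theta^*)+\zeta_t.
\end{equation}
By the definition of $\eta$ and Lemma~\ref{lem:growth}, $\chi(\theta_t,\theta^*)\le L\sqrt{\kappa r_t}+\eta(L)$. Hence
\[
r_t\le\tfrac12r_t+\tfrac12L^2\kappa u_t^2+\eta(L)u_t+\zeta_t.
\]
Rearranging and summing yields
\begin{equation}\label{eq:path}
R_T\le L^2\kappa U_T+2\eta(L)\sqrt{TU_T}+2Z.
\end{equation}
Each of the events $\{\kappa>19w/\delta\}$, $\{Z>2.4z/\delta\}$ and $\{U_T>B_T\text{ for some }T\}$ has probability at most $\delta/3$. This proves the first claim.

Using $\chi\le1$ in \eqref{eq:local} also gives $R_T\le\sqrt{TU_T}+Z$. Take expectations given $f$ in this bound and in \eqref{eq:path}. Because $\kappa$ depends only on $f$, Lemma~\ref{lem:variance} gives
\[
\E[R_T\mid f]\le\min\big\{L^2\kappa A_T,\sqrt{TA_T}\big\}+2\eta(L)\sqrt{TA_T}+2\E[Z\mid f].
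\]
By Lemma~\ref{lem:growth}, $\Pr(L^2\kappa A_T>u)\le\min(1,a_T/u)\le2a_T/(a_T+u)$. Integrating over $0<u<\sqrt{TA_T}$ proves the second claim.

If $A_T=o(T)$, the second claim gives $\limsup_T\E R_T/\sqrt{TA_T}\le2\eta(L)$ for each $L$. If $k$ is strict, then $\rho=0$ implies $\chi=0$. Both distances are continuous on the compact set $\Theta^2$, so $\eta(L)\to0$ as $L\to\infty$.
\end{proof}

It remains to verify regularity for the examples. In part (i) we compare two distances through a finitely generated ideal, as is common in singular learning theory \cite{watanabe}.

\begin{proposition}\label{prop:regular}
Let $k$ be strict and let $\Theta\subset\mathbb R^m$ be compact. The family is regular under either of the following conditions.
\begin{itemize}
\item[(i)] The map $\theta\mapsto\pi_\theta$ extends to a real-analytic map from a neighborhood of $\Theta$ into $C(D)$, and $\pi_\theta(x)>0$ on $\Theta\times D$.
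\item[(ii)] The map $\theta\mapsto\sqrt{\pi_\theta}$ is injective on $\Theta$ and extends to a $C^1$ map from a neighborhood of $\Theta$ into $L^2(D)$. At each $\theta\in\Theta$, the derivatives $\partial_1\pi_\theta,\dots,\partial_m\pi_\theta$ are linearly independent.
\end{itemize}
\end{proposition}
\begin{proof}
(i) For $\omega=(\theta,\theta')$, put $G(\omega)=\pi_\theta-\pi_{\theta'}$. The densities have a positive lower bound, so it suffices to prove $\|G\|_\infty\le C\rho$ on $\Theta^2$. If this fails, there are $\omega_n\to\omega_0$ with $\|G(\omega_n)\|_\infty>n\rho(\omega_n)$. Strictness gives $\rho(\omega_n)>0$.

The functionals $\ell_x(g)=\int k(x,x')g(x')\,dx'$ separate the points of $C(D)$. They satisfy $|\ell_x\circ G|\le\rho$ on $\Theta^2$, by the Cauchy--Schwarz inequality in $\cH$. The real-analytic germs at $\omega_0$ form a Noetherian local ring, with maximal ideal $\mathfrak m$. The ideal $I$ generated by the germs $\ell_x\circ G$ is therefore generated by finitely many of them.

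Let $\ell$ be any bounded functional on $C(D)$, and let $j\ge1$. The Taylor coefficients of $G$ of order less than $j$ span a finite-dimensional space. On that space, $\ell$ agrees with a finite linear combination of the $\ell_x$. Thus $\ell\circ G\in I+\mathfrak m^j$. Krull's intersection theorem states that $\bigcap_j(I+\mathfrak m^j)=I$, so $\ell\circ G\in I$. It follows that $|\ell(G(\omega_n))|\le C_\ell\,\rho(\omega_n)$ for all large $n$. The sequence $G(\omega_n)/\rho(\omega_n)$ is thus weakly bounded, and hence bounded by the uniform boundedness principle. This is a contradiction.

(ii) Suppose that $\chi/\rho\to\infty$ along pairs $(\theta_n,\theta_n')$. Then $\rho\to0$. By strictness and injectivity, along a subsequence both entries tend to the same point $\theta$, and $(\theta_n-\theta_n')/|\theta_n-\theta_n'|$ tends to a unit vector $v$. Continuous differentiability gives $\chi=O(|\theta_n-\theta_n'|)$. It also gives
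\[
\frac{\pi_{\theta_n}-\pi_{\theta_n'}}{|\theta_n-\theta_n'|}\longrightarrow\sum_iv_i\,\partial_i\pi_\theta\ne0\quad\text{in }L^1.
\]
By strictness, $\rho/|\theta_n-\theta_n'|$ has a positive limit, which is a contradiction.
\end{proof}

\subsection{Overlapping distributions}

Write $\|u\|_2^2=V^{-1}\int u^2dx$ and $k_x=k(x,\cdot)$.

\begin{theorem}\label{thm:optimal}
\begin{itemize}
\item[(a)] For every kernel, family and algorithm, $\E R_T\ge\frac12w\sigma^2\log(1+T/\sigma^2)$.
\item[(b)] Suppose that the family has overlap $c>0$ and that one of the following holds.
\begin{itemize}
\item $D$ is finite. Put $\Lambda^2=|D|/\lambda_+$, where $\lambda_+$ is the least positive eigenvalue of $K$.
\item $D=[0,1]^d$, $\chi\le L\rho$, and $\|k_x-k_{x'}\|_\cH\le C|x-x'|^a$ for some $a,C>0$. Put $\Lambda^2=8ML^2$.
\end{itemize}
Then the maximum mean rule satisfies
\[
\E R_T\le w\Big(\frac{3\sigma^2\Lambda^2}{c}\log T+C'\Big),
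\]
where $C'$ does not depend on $T$.
\end{itemize}
\end{theorem}

The H\"older condition holds for the SE kernel and all Mat\'ern kernels. By Lemma~\ref{lem:width}, $w>0$ unless $\rho\equiv0$.

For part (b) we need a covariance estimate for random designs; see \cite{salgia} for related estimates. Let $b_s\sim\mathrm{Bernoulli}(c)$ and let $\tilde x_s$ be uniform on $D$, all independent of each other, of $f$ and of the noise. Define
\[
Q_t(u)=\|u\|_\cH^2+\sigma^{-2}\sum_{s=1}^tb_s\,u(\tilde x_s)^2.
\]

\begin{lemma}\label{lem:design}
Under the hypotheses of (b), there are $p_t$ with $\sum_tp_t<\infty$ such that, with probability at least $1-p_t$,
\[
\|u\|_2^2\le\frac{3\sigma^2}{ct}\,Q_t(u)\qquad\text{for all }u\in\cH.
\]
\end{lemma}
\begin{proof}
We may set $p_t=1$ for small $t$. In this proof, constants $C$ do not depend on $t$. Define the quadratic forms
\[
Y_s(u)=\sigma^{-2}b_su(\tilde x_s)^2+\|u\|_\cH^2/t,\qquad N(u)=\E Y_s(u)=c\sigma^{-2}\|u\|_2^2+\|u\|_\cH^2/t.
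\]
Then $Q_t=\sum_{s\le t}Y_s$. We claim that $Y_s\le Ct^\iota N$ for some $\iota<1$. For finite $D$ this holds with $\iota=0$. On the cube, average the inequality
\[
u(x)^2\le2u(x')^2+C|x-x'|^{2a}\|u\|_\cH^2
\]
over $x'$ in a subcube of side $t^{-1/(d+2a)}$ that contains $x$. This proves the claim with $\iota=d/(d+2a)$.

Choose a grid with $J_t$ points, where $J_t$ is at most polynomial in $t$, such that every $k_x$ is within $1/t$ in $\cH$ of $k_{x'}$ for some grid point $x'$. Let $\cH_t$ be the span of these $k_{x'}$. We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp}. It states that, for $t$ independent positive semidefinite $J\times J$ matrices with mean $I$ and norm at most $R$, the least eigenvalue of the sum exceeds $t/2$ except with probability at most $Je^{-t/(8R)}$. Apply it to the $Y_s$ in an $N$-orthonormal basis of $\cH_t$. Except with probability $p_t=J_t\exp(-t^{1-\iota}/(8C))$, which is summable,
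\[
\|u_1\|_2^2\le\frac{2\sigma^2}{ct}\,Q_t(u_1)\qquad\text{for all }u_1\in\cH_t.
\]

For a general $u$, let $u_1$ be its orthogonal projection onto $\cH_t$. Then $u-u_1$ vanishes on the grid, so $\|u-u_1\|_\infty\le\|u\|_\cH/t$. Also $\|u_1\|_\cH\le\|u\|_\cH\le Q_t(u)^{1/2}$. The triangle inequality gives $Q_t(u_1)^{1/2}\le(1+1/(\sigma\sqrt t))Q_t(u)^{1/2}$, and therefore
\[
\|u\|_2\le\Big[\sqrt{\frac{2\sigma^2}{ct}}\Big(1+\frac1{\sigma\sqrt t}\Big)+\frac1t\Big]Q_t(u)^{1/2}.
\]
For large $t$, the bracket is at most $\sqrt{3\sigma^2/(ct)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
(a) Let $g_1,g_2,\dots$ be independent copies of $f$, and let $\xi_1,\xi_2,\dots$ be independent standard normals. We may realize the observations as
\[
y_s=(f+\sigma g_s)(x_s)+\sigma\sqrt{1-k(x_s,x_s)}\;\xi_s.
\]
Then $\theta_{t+1}$ is a function of the paths $(f+\sigma g_s)_{s\le t}$ and of independent randomness. Given these paths, the mean of $f$ is
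\[
m_t=\frac1{t+\sigma^2}\sum_{s\le t}(f+\sigma g_s),
\]
which has the law of $\sqrt{t/(t+\sigma^2)}\,f$. Consequently,
\[
\E r_{t+1}\ge w-\E h(m_t)=w\Big(1-\sqrt{\frac t{t+\sigma^2}}\Big)\ge\frac{w\sigma^2}{2(t+\sigma^2)}.
\]
Sum over $0\le t<T$ and compare with an integral.

(b) We first check that
\begin{equation}\label{eq:lambda}
|F_u(\theta)-F_u(\theta')|\le\Lambda\,\rho(\theta,\theta')\,\|u\|_2\qquad(u\in\cH).
\end{equation}
For finite $D$, the left side is at most $\rho\|u\|_\cH$, and $\|u\|_\cH\le\Lambda\|u\|_2$. On the cube, use the Cauchy--Schwarz inequality and
\[
\int(\pi_\theta-\pi_{\theta'})^2dx\le4\pi^*\int\big(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta'}}\big)^2dx\le8\pi^*\chi^2.
\]

By overlap, we may generate $x_s$ as follows. If $b_s=1$, set $x_s=\tilde x_s$. Otherwise, draw $x_s$ from $(\pi_{\theta_s}-c/V)/(1-c)$. Adding $X=(b_s,\tilde x_s)_{s\le t}$ to $\cF_t$ does not change the posterior, since the added likelihood factors do not involve $f$. Let $\tilde\mu_t$ be the posterior mean given only $X$ and the observations with $b_s=1$. It is a conditional expectation of $\mu_t$. Since $h$ is convex, the maximum mean rule satisfies
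\[
\E r_{t+1}=w-\E h(\mu_t)\le w-\E h(\tilde\mu_t).
\]

The design $X$ is independent of $f$ and the noise. Given $X$, the process $F_{\tilde\mu_t}$ is therefore centered Gaussian. The variance of its increment between $\theta$ and $\theta'$ is $\rho(\theta,\theta')^2-v$, where
\[
v=\sup\big\{(F_u(\theta)-F_u(\theta'))^2:\ u\in\cH,\ Q_t(u)\le1\big\}
\]
is the posterior variance of $F_f(\theta)-F_f(\theta')$. On the event of Lemma~\ref{lem:design}, inequality \eqref{eq:lambda} gives $v\le\varepsilon_t\rho(\theta,\theta')^2$ for all pairs, with $\varepsilon_t=\min\{1,3\sigma^2\Lambda^2/(ct)\}$.

The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{adler} states that, of two bounded centered Gaussian processes, one with larger increment variances has the larger expected supremum. On the event above it gives
\[
\E[h(\tilde\mu_t)\mid X]\ge\sqrt{1-\varepsilon_t}\;w\ge(1-\varepsilon_t)w.
\]
Off that event, the conditional expectation is still nonnegative. Hence $\E r_{t+1}\le w(\varepsilon_t+p_t)$. Summing, with $\E r_1=w$, completes the proof.
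\end{proof}

\subsection{Irregular distributions}

\begin{theorem}\label{thm:hard}
Let $D=[0,1]^d$ and let $k$ be an SE or Mat\'ern kernel. There is a family that does not depend on $T$, with $1/2\le\pi_\theta\le3/2$, on which every algorithm satisfies
\begin{align*}
\limsup_{T\to\infty}\frac{\log\E R_T}{\log T}&\ge\frac12&&\text{for the SE kernel},\\
\E R_T&=\Omega\big(T^{(\nu+d)/(2\nu+d)}/\log^2T\big)&&\text{for the Mat\'ern-$\nu$ kernel}.
\end{align*}
\end{theorem}

The proof uses two-point testing and bump functions, as in \cite{scarlett,sbc}. Here the bumps are placed in the sampling densities. Given nonzero functions $\psi_j$ with $\int\psi_j\,dx=0$ and $\sum_j|\psi_j|\le1/2$, set
\[
\pi_\theta=1+\sum_j\theta_j\psi_j,\qquad\theta\in[-1,1]^{\mathbb N}.
\]
This family satisfies our standing assumptions in the product topology. Put $\rho_j^2=\int\psi_jK\psi_j\,dx$ and $v_j=K\psi_j/\rho_j$.

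\begin{lemma}\label{lem:test}
Every algorithm satisfies $\E R_T\ge\frac T7\sum_{j:\,6T\|v_j\|_2^2\le\sigma^2}\rho_j$.
\end{lemma}
\begin{proof}
Let $\xi_j=\rho_j^{-1}\int f\psi_j\,dx$, which is standard normal. Then $r(\theta)=\sum_j\rho_j(|\xi_j|-\theta_j\xi_j)$, and all terms are nonnegative. Fix $j$ with $6T\|v_j\|_2^2\le\sigma^2$. Write $f=f_0+\xi_jv_j$, where $f_0$ is independent of $\xi_j$.

Given $f_0$, compare the laws of the history under $\xi_j=a$ and $\xi_j=-a$, for $0<a\le1$. Since $\pi_\theta\le3/2$, the chain rule bounds their Kullback--Leibler divergence by $3Ta^2\|v_j\|_2^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two means of $\theta_{t,j}$ therefore differ by at most $1$ in every round $t\le T$. So the two conditional expectations of the $j$th term of $r_t$ sum to at least $\rho_ja$. Finally, $\int_0^1a\,c_0e^{-a^2/2}da>1/7$.
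\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For the SE kernel, $K$ is compact and strictly positive, and it commutes with reflection through the center of $D$. It therefore has odd, orthonormal eigenfunctions $e_j$ with eigenvalues $0<\lambda_j\le e^{-j^2}$, after passing to a subsequence. Odd functions have integral zero. We have $\|e_j\|_\cH=\lambda_j^{-1/2}$, and $\cH$ embeds continuously in every Sobolev space $W^{n,2}(D)$. For $n>d/2$, the Gagliardo--Nirenberg inequality
\[
\|u\|_\infty\le C_n\|u\|_2^{1-d/(2n)}\|u\|_{W^{n,2}}^{d/(2n)}
\]
gives $\|e_j\|_\infty\le C_n'\lambda_j^{-d/(4n)}$. Thus $\|e_j\|_\infty=\lambda_j^{-o(1)}$. Take $\psi_j=2^{-j-1}e_j/\|e_j\|_\infty$ for $j\ge1$. Then $\|v_j\|_2^2=\lambda_j$ and $\rho_j=\lambda_j^{1/2+o(1)}$. At $T_j=\lfloor\sigma^2/(6\lambda_j)\rfloor$, Lemma~\ref{lem:test} gives $\E R_{T_j}\ge T_j^{1/2-o(1)}$.

For the Mat\'ern kernel, the spectral density satisfies $\mathcal S(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. Choose an integer $n$ with $2n\ge2\nu+d$. Let $\psi$ be the $n$th iterated Laplacian of a nonzero smooth function with compact support in $(0,1)^d$, scaled so that $|\psi|\le1$. Then $\int\psi\,dx=0$, and $\hat\psi$ is a Schwartz function with $|\hat\psi(\omega)|\le C|\omega|^{2n}$.

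For each $i\ge1$ and each dyadic subcube $Q$ with side $\ell=2^{-i}$ and lower corner $x_Q$, put
\[
\psi_Q(x)=a_i\,\psi\big((x-x_Q)/\ell\big),\qquad a_i=\frac1{4i^2}.
\]
Supports at the same level are disjoint, so $\sum_Q|\psi_Q|\le\sum_ia_i<1/2$. Plancherel's theorem gives, with constants independent of $Q$,
\begin{align*}
\rho_Q^2&\asymp a_i^2\ell^d\int|\hat\psi(\omega)|^2\mathcal S(\omega/\ell)\,d\omega\gtrsim a_i^2\ell^{2\nu+2d},\\
\|K\psi_Q\|_2^2&\lesssim a_i^2\ell^d\int|\hat\psi(\omega)|^2\mathcal S(\omega/\ell)^2\,d\omega\lesssim a_i^2\ell^{4\nu+3d}.
\end{align*}
The last step uses $\int|\hat\psi|^2|\omega|^{-4\nu-2d}d\omega<\infty$. Hence $\|v_Q\|_2^2\le C\ell^{2\nu+d}$. Choose the first level $i$ with $6CT\ell^{2\nu+d}\le\sigma^2$, so that $\ell\asymp T^{-1/(2\nu+d)}$. Summing over the $\ell^{-d}$ cubes of this level in Lemma~\ref{lem:test} gives
\[
\E R_T\gtrsim T\ell^{-d}a_i\ell^{\nu+d}\asymp\frac{T^{(\nu+d)/(2\nu+d)}}{\log^2T}.\qedhere
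\]
\end{proof}

\end{document}
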